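# Exact Asymptotics for Successive Refinement Using Gaussian and Rotation-Invariant Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Wu and Zhou studied two-layer successive refinement under quadratic distortion with spherical or i.i.d. Gaussian codebooks and successive minimum distance encoding. They proved an achievable second-order expansion with remainder $O(\log n)$ and left the converse open. We consider memoryless sources with finite sixth moment and positive mismatched dispersion, and codebook sizes whose logarithms are within $O(\log n)$ of that expansion. In this range we determine, up to $o(n^{-1/2})$, the joint excess-distortion probability (JEP) of their four schemes and the smallest JEP of any rotation-invariant random code. If the squared source symbol is non-lattice, these formulas locate the boundary of the achievable region to within $o(1)$ nats. For a Gaussian source, the second formula is the optimum over all codes. It is attained by joint encoding with spherical refinements orthogonal to the first-layer codeword. We also show that their first- and second-order regions under JEP are tight, and we find the exact second-order region under separate excess-distortion probabilities (SEP).

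## I. Introduction

In successive refinement, a source sequence $X^n$ is described by two messages taking $M_1$ and $M_2$ values. The first message must yield a reproduction within distortion $D_1$. The two messages together must yield one within distortion $D_2<D_1$. Performance is measured by the probability that at least one requirement fails (JEP), or by the two failure probabilities separately (SEP).

For a known source distribution, the first-order theory is due to Equitz and Cover [2] and Rimoldi [3]. Second-order results were obtained by No, Ingber and Weissman [4] and by Zhou, Tan and Motani [5]. For a single layer, Lapidoth [6] showed that a Gaussian codebook compresses any ergodic source of given power at the Gaussian rate-distortion function. Zhou, Tan and Motani [7] found the corresponding dispersion $V$.

Bai, Wu and Zhou [1] extended this mismatched setting to two layers. For a source of power $\sigma^2$ and any $\lambda\in(D_2/D_1,1]$, their main theorem [1, Theorem 1] achieves asymptotic JEP at most $\varepsilon$ with

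$$
\begin{aligned}
\log M_1&=\frac n2\log\frac{\sigma^2}{\lambda D_1}+\sqrt{nV}\,Q^{-1}(\varepsilon)+O(\log n),\\
\log M_1M_2&=\frac n2\log\frac{\sigma^2}{D_2}+\sqrt{nV}\,Q^{-1}(\varepsilon)+O(\log n).
\end{aligned}\tag{1}
$$

Each layer may use a spherical or an i.i.d. Gaussian codebook. The ensemble converse was left open in [1], even at first order. Moreover, (1) does not say which of the four combinations is best, or whether another code does better. We answer these questions by resolving the remainder in (1).

### A. Main Contributions

Throughout, the source is memoryless, has a finite sixth moment, and satisfies $V>0$.

First, we determine the JEP of the four schemes of [1] up to $o(n^{-1/2})$ for all sizes of the form (1). Their sum rate has third-order term $\log n$, and the four schemes differ in the constant term.

Second, over the same range and to the same accuracy, we determine the smallest JEP among all rotation-invariant codebook distributions and all encoders. This is our main result. For a Gaussian memoryless source (GMS) it is the fundamental limit over all codes. If $X^2$ is non-lattice, it gives the boundary of the achievable region to within $o(1)$ nats. At the corner $\lambda=1$, the boundary is an explicit curve involving the exponential integral.

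Third, we prove the ensemble converses for the first- and second-order JEP regions of [1], and we replace the SEP inner bound of [1] by the exact region.

### B. Other Related Works

Kostina and Verdú [8] analyzed one-layer Gaussian compression by spherical caps. Kostina and Tuncel [9] gave non-asymptotic converses for successive refinement. Logarithmic corrections for one layer and finite alphabets were studied by Zhang, Yang and Wei [10] and by Tan [11]. Reeves and Venkataramanan [12] gave finite-length bounds for stagewise encoding of Gaussian regression codes.

Our converse is a bound on partial coverings of a sphere. The one-layer covering problem goes back to Erdős, Few and Rogers [13] in Euclidean space, and Hoehner and Kur [14] studied the optimality of random partial coverings of the sphere. We prove a one-layer bound as an intermediate step (Lemma 10), but our contribution is the two-layer bound.

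The proof uses Pitt's theorem on Gaussian association [15]. Two of its ideas have analogues elsewhere. Invariance under a random perturbation is used to identify Poisson structure by Ruzmaikina and Aizenman [16], and the exclusion of negative correlations resembles Talagrand's positivity principle [17].

### C. Organization of the Rest of the Paper

Section II defines the problem and Section III states the results. Section IV analyzes the Gaussian codebooks. Sections V and VI prove the two directions of the main theorem, and Section VII concludes. Two supporting lemmas are proved in the Appendix.

## II. Problem Formulation

### Notation

Logarithms are natural, $d(x,y)=\|x-y\|^2/n$, and $\tau_n=(\log n)^2$. The standard normal density and tail are $\varphi$ and $Q$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

The variables $G,G_1,G_2$ are independent of one another and of the source. Each has the Gumbel distribution function $\exp(-e^{-y})$, whose mean is Euler's constant $\gamma$. For $\theta>0$, let

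$$
E_1(\theta)=\int_0^\infty e^{-\theta e^h}\,dh,\qquad
F(\theta)=\int_0^\infty e^{-h}\big(1-e^{-\theta e^h}\big)\,dh=1-e^{-\theta}+\theta E_1(\theta).
$$

Here $E_1$ is the exponential integral. The function $F$ increases to $1$, the ratio $F(\theta)/\theta$ decreases, and $F(\theta)\sim\theta\log(1/\theta)$ as $\theta\to0$.

### A. Sources and Codes

The source symbols are i.i.d. copies of $X$, where

$$
\mathsf E X^2=\sigma^2>D_1>D_2>0,\qquad \mathsf E X^6<\infty,\qquad V:=\frac{\operatorname{Var}(X^2)}{4\sigma^4}>0.
$$

Put $\mu_3=\mathsf E(X^2-\sigma^2)^3$.

**Definition 1.** An $(n,M_1,M_2)$-code consists of a random array of points $Y(i),Z(i,j)\in\mathbb R^n$, for $i\le M_1$ and $j\le M_2$, and an encoder. The array is independent of the source. The encoder sees the source and the array and selects $(I,J)$. The separate excess-distortion probabilities are

$$
\mathrm P_1=\Pr\{d(X^n,Y(I))>D_1\},\qquad \mathrm P_2=\Pr\{d(X^n,Z(I,J))>D_2\}.
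$$

The JEP is the probability of the union of these two events.

The *successive encoder* of [1] chooses the nearest $Y(i)$ and then the nearest $Z(I,j)$. The *joint encoder* chooses a pair meeting both distortion levels whenever one exists. It minimizes the JEP for every array.

A vector of power $P$ is of type sp if it is uniform on the sphere of radius $\sqrt{nP}$, and of type iid if it is $\mathcal N(0,PI_n)$. We use the following codebooks.

- In the *Gaussian codebook* $(\dagger,\ddagger)\in\{\mathrm{sp},\mathrm{iid}\}^2$ of [1], all vectors $Y(i)$ and $Z(i,j)-Y(i)$ are independent. The former have type $\dagger$ and power $P_Y$. The latter have type $\ddagger$ and power $P_Z$.
- In the *orthogonal codebook*, the $Y(i)$ are independent, of type sp and power $P_Y$. Given them, the vectors $Z(i,j)-Y(i)$ are independent and uniform on the sphere of radius $\sqrt{nP_Z}$ in the hyperplane $Y(i)^\perp$.

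### B. Definitions of Fundamental Limits

**Definition 2.** A code is *rotation-invariant* if the law of its array is unchanged when any fixed orthogonal matrix is applied to all its points. Let $\mathrm P^*(n,M_1,M_2)$ be the infimum of the JEP over such codes.

All the codebooks above are rotation-invariant, whatever their powers. For the GMS $\mathcal N(0,\sigma^2)$, rotating any code uniformly at random preserves its JEP. In that case $\mathrm P^*$ is the optimum over all codes.

Fix $\varepsilon\in(0,1)$ and $\lambda\in(D_2/D_1,1]$. Put $D_\lambda=\lambda D_1$, $q=Q^{-1}(\varepsilon)$, and

$$
z_n=\sqrt{nV}\,q+\frac{\mu_3(q^2-1)}{48\sigma^6V}-Vq^2,\qquad
w_n=\sigma^2e^{2z_n/n},\qquad
H_n=\frac n2\log\frac{\|X^n\|^2}{nw_n}.
$$

With $\chi(y)=\frac12\log(2\pi y(1-y))$, define sequences $a_1,a_2,a_0$ by

$$
\begin{aligned}
\log M_1&=\frac n2\log\frac{\sigma^2}{D_\lambda}+z_n+\frac12\log n+\chi\Big(\frac{D_\lambda}{\sigma^2}\Big)+a_1,\\
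\log M_2&=\frac{n-1}2\log\frac{D_\lambda}{D_2}+\frac12\log n+\chi\Big(\frac{D_2}{D_\lambda}\Big)+a_2,\\
\log M_1M_2&=\frac n2\log\frac{\sigma^2}{D_2}+z_n+\frac12\log n+\chi\Big(\frac{D_2}{\sigma^2}\Big)+a_0.
\end{aligned}\tag{2}
$$

Then $a_0=a_1+a_2+\frac12\log n+O(1)$. Condition (1) says exactly that $a_1,a_2=O(\log n)$.

## III. Main Results

### A. Exact Asymptotics under JEP

For $\alpha>\delta>0$ and $\nu\in\mathbb R$, define

$$
\ell_{\rm sp}(\alpha,\delta,\nu)=\frac{\nu^2}{8\delta(\alpha-\delta)},\qquad
\ell_{\rm iid}(\alpha,\delta,\nu)=\frac12\log\frac{\alpha+\delta}{2\delta}+\frac{\nu^2}{4(\alpha^2-\delta^2)}.
$$

We begin with the schemes of [1].

**Theorem 1.** *Let $M_1,M_2$ satisfy (1). Suppose that $P_Z=D_\lambda-D_2$ and $\sqrt n\,(w_n-D_\lambda-P_Y)\to\nu\in\mathbb R$. Put $a_k'=a_k-\ell_k$, where*

$$
\ell_1=\ell_\dagger(\sigma^2,D_\lambda,\nu),\qquad
\ell_2=\frac12\log\frac{D_\lambda}{D_2}+\ell_\ddagger(D_\lambda,D_2,0).
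$$

*With the successive encoder, the Gaussian codebook $(\dagger,\ddagger)$ has JEP $\Pr\{H_n>\Gamma\}+o(n^{-1/2})$, where*

$$
\Gamma=\begin{cases}a_1'+G_1+\min\{0,a_2'+G_2\},&\lambda=1,\\ a_1'+G_1+a_2'+G_2,&\lambda<1.\end{cases}
$$

The proof is in Section IV-B. The power $P_Y=\sigma^2-D_\lambda$ used in [1] corresponds to $\nu=2\sigma^2\sqrt V\,q$.

Our main result optimizes over both the codebook and the encoder.

**Theorem 2.** *Let $M_1,M_2$ satisfy (1). Then*

$$
\mathrm P^*(n,M_1,M_2)=\Pr\{H_n>\Gamma^*\}+o(n^{-1/2}),\qquad
\Gamma^*=\begin{cases}a_1+\log F(e^{a_2})+G,&\lambda=1,\\ a_0+G,&\lambda<1.\end{cases}
$$

*An orthogonal codebook with the joint encoder attains this expansion.*

The proof is in Sections V and VI. For non-lattice $X^2$, both theorems become explicit conditions on the rates.

**Corollary 3.** *Suppose also that $X^2$ is non-lattice. Each probability in Theorems 1 and 2 equals*

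$$
\varepsilon-\frac{\varphi(q)}{\sqrt{nV}}\big(S_n+o(1)\big),
$$

*where $S_n$ is given by the following table.*

| | $\lambda=1$ | $\lambda<1$ |
|---|---|---|
| Gaussian codebooks, successive encoder | $\gamma+a_1'-E_1(e^{a_2'})$ | $2\gamma+a_1'+a_2'$ |
| Optimal rotation-invariant code | $\gamma+a_1+\log F(e^{a_2})$ | $\gamma+a_0$ |

*In particular, the probability is eventually below $\varepsilon$ if $\liminf S_n>0$, and eventually above $\varepsilon$ if $\limsup S_n<0$.*

The proof is in Section IV-C. We make four remarks, all for non-lattice $X^2$.

At the corner $\lambda=1$, the optimal boundary is

$$
a_1=-\gamma-\log F(e^{a_2})+o(1).\tag{3}
$$

For a GMS, $z_n=\sqrt{n/2}\,q-(q^2+2)/6$. In this case (2) and (3) describe the best possible code up to $o(1)$ nats.

Extra rate in the first layer lowers the optimal sum rate. If $\lambda=1$ and $a_1\sim\kappa\log n$ with $\kappa>0$, then (3) gives

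$$
a_1+a_2=-\log\log n-\log\kappa-\gamma+o(1).
$$

The schemes of Theorem 1 always need $a_1+a_2\ge\ell_1+\ell_2-2\gamma-o(1)$. For $\lambda<1$, their sum rate exceeds the optimum by $\frac12\log n+O(1)$ nats.

Part of the loss is due to the codebook. For $\lambda=1$, Section V-A shows that a Gaussian codebook with the joint encoder obeys the formula of Theorem 2 with $a_k'$ in place of $a_k$. Orthogonal refinements therefore save $\ell_2\ge\frac12\log(D_1/D_2)$ nats in $\log M_2$, even against the best encoder.

The four Gaussian codebooks can now be ranked. In the second layer, type sp has the smaller loss. In the first layer, type iid has the smaller loss exactly when

$$
\nu^2>4D_\lambda(\sigma^2+D_\lambda)\log\frac{\sigma^2+D_\lambda}{2D_\lambda}.
$$

With the powers of [1], this holds for small $\varepsilon$. With $P_Y=w_n-D_\lambda$, type sp is better in both layers.

### B. Second-Order Regions

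Write $N_1=M_1$ and $N_2=M_1M_2$.

**Theorem 4.** *Let $L_1,L_2\in\mathbb R$. For each $k\in\{1,2\}$, any sequence of rotation-invariant codes with*

$$
\log N_k\le\frac n2\log\frac{\sigma^2}{D_k}+\sqrt n\,L_k+o(\sqrt n)\tag{4}
$$

*has $\liminf\mathrm P_k\ge Q(L_k/\sqrt V)$. If (4) is an equality for both $k$, then each Gaussian codebook with $P_Y=\sigma^2-D_1$, $P_Z=D_1-D_2$ and the successive encoder has $\mathrm P_k\to Q(L_k/\sqrt V)$ for both $k$.*

The proof is in Section IV-D. Since the JEP is at least $\max\{\mathrm P_1,\mathrm P_2\}$, the inner bound on the rate-distortion region in [1] is tight. So are the three second-order inner bounds that follow [1, Theorem 1].

Under SEP with tolerances $\varepsilon_1,\varepsilon_2$, the exact region is

$$
\{(L_1,L_2):L_k\ge\sqrt V\,Q^{-1}(\varepsilon_k),\ k=1,2\}.
$$

When $\varepsilon_1\ne\varepsilon_2$, this subset of $\mathbb R^2$ strictly contains the region of [1, Theorem 2], which has $\min\{\varepsilon_1,\varepsilon_2\}$ in both constraints. For a GMS it confirms the region stated in [4, Theorem 7], which was questioned in [1].

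## IV. Proofs for Gaussian Codebooks

### A. Preliminaries

The *sine* of a cap smaller than a hemisphere is the sine of its angular radius. On a sphere in $\mathbb R^m$, a cap of sine $s$ has normalized measure

$$
p_m(s)=\omega_m\int_0^s\frac{y^{m-2}}{\sqrt{1-y^2}}\,dy=(1+o(1))\frac{s^{m-1}}{\sqrt{2\pi m(1-s^2)}},\tag{5}
$$

uniformly for $s$ bounded away from $1$. Here $\omega_m\sim\sqrt{m/(2\pi)}$ normalizes the density $\omega_m(1-y^2)^{(m-3)/2}$ of one coordinate of a uniform unit vector.

A ball of radius $r$ meets a sphere of radius $R>r$ inside a cap of sine $r/R$. Hence any rotation-invariant $T\in\mathbb R^m$ satisfies

$$
\Pr\{\|x-T\|\le r\}\le p_m(r/\|x\|),\qquad r<\|x\|.\tag{6}
$$

By (5), the definitions in (2) give

$$
\begin{gathered}
M_1p_n\big(\sqrt{D_\lambda/w_n}\big)=e^{a_1+o(1)},\qquad
M_2p_{n-1}\big(\sqrt{D_2/D_\lambda}\big)=e^{a_2+o(1)},\\
M_1M_2p_n\big(\sqrt{D_2/w_n}\big)=e^{a_0+o(1)}.
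\end{gathered}\tag{7}
$$

The next two lemmas are proved in the Appendix. Here and below, an estimate proved along every admissible sequence of parameters is used uniformly in those parameters.

**Lemma 5.** *Fix $\alpha>\delta>0$ and let $\sqrt n\le b\le n^{4/5}$. Let $T$ be uniform on the sphere of radius $\sqrt{nP}$ in $\mathbb R^m$ with $m\in\{n-1,n\}$ (type sp), or $\mathcal N(0,PI_n)$ with $m=n$ (type iid). Let $x\in\mathbb R^m$. Suppose that $\|x\|^2-n\alpha$, $r^2-n\delta$ and $nP-n(\alpha-\delta)$ are $O(b)$. Put $\Psi=\Pr\{\|x-T\|\le r\}$.*

1. *We have $\Psi\ge p_m(r/\|x\|)\,e^{-O(b^2/n)}$.*
2. *If $(\|x\|^2-r^2-nP)/\sqrt n\to\nu$, then $\Psi=p_m(r/\|x\|)\,e^{-\ell(\alpha,\delta,\nu)+o(1)}$, where $\ell$ is $\ell_{\rm sp}$ or $\ell_{\rm iid}$ according to the type.*
3. *If $\log M=\frac n2\log(\alpha/\delta)+O(b)$ and $T^*$ is the nearest to $x$ of $M$ independent copies of $T$, then with probability at least $1-1/n$,*
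$$
n\log\frac{\|x\|}{\|x-T^*\|}=\log M+O(\log n+b^2/n).
$$

**Lemma 6.** *Let $S_n=O(\log n)$ and $0\le f_n\le1$. Suppose that $f_n(t)\le C(e^{-|t-S_n|/2}+1/n)$ for $|t|\le n^{4/5}$, and that $f_n(S_n+\cdot)\to0$ uniformly on bounded sets. Then $\mathsf E f_n(H_n)=o(n^{-1/2})$.*

Each of $\Gamma$ and $\Gamma^*$ has density at most $1$ and mean $S_n=O(\log n)$. Each deviates from its mean by at least $y$ with probability at most $Ce^{-y/2}$. These facts follow because each is a Gumbel variable plus a 1-Lipschitz function of an independent Gumbel variable.

### B. Proof of Theorem 1

We treat the four Gaussian codebooks together with the orthogonal codebook of powers $P_Y=w_n-D_\lambda$ and $P_Z=D_\lambda-D_2$. For the latter, set $\ell_1=\ell_2=0$.

Condition on $X^n=x$ with $H_n=t$ and $|t|\le n^{4/5}$. For a first-layer codeword $Y$ and one of its refinements $Z$, put

$$
g_1=\frac n2\log\frac{D_\lambda}{d(x,Y)},\qquad g_2=\frac n2\log\frac{D_2}{d(x,Z)}.
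$$

Let $g_1^*,g_2^*$ be their values at the pair chosen by the successive encoder.

For the orthogonal codebook, the component of $x-Y$ along $Y$ is

$$
\zeta=\frac{\|x\|^2-nP_Y-\|x-Y\|^2}{2\sqrt{nP_Y}}.\tag{8}
$$

This is $O((|t|+|g_1|)/\sqrt n)$ when $g_1=o(n)$. The second layer is then a spherical codebook in $Y^\perp$, with squared distances reduced by $\zeta^2$. We apply Lemma 5 to it with $m=n-1$.

Apply part 3 of Lemma 5 to each layer, with $b=\max\{\sqrt n,|t|\}$. With probability at least $1-2/n$,

$$
g_k^*=-t+O(\log n+t^2/n),\qquad k=1,2.\tag{9}
$$

In the orthogonal case, the correction $O(\zeta^2)$ is absorbed in this error.

Now let $|t|\le\tau_n$ and $|g|,|g_1|\le2\tau_n$, so that $\zeta^2=o(1)$ in the orthogonal case. Part 2 of Lemma 5 and (7) give, uniformly,

$$
M_1\Pr\{g_1\ge g\}=e^{a_1'-t-g+o(1)},\qquad
M_2\Pr\{g_2\ge0\mid Y\}=e^{a_2'+g_1+o(1)}.\tag{10}
$$

The term $\frac12\log(D_\lambda/D_2)$ in $\ell_2$ comes from $p_n(s)/p_{n-1}(s)\to s$. By independence of the codewords, in the same ranges,

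$$
\Pr\{g_1^*<g\}=\exp\big(-e^{a_1'-t-g+o(1)}\big),\qquad
\Pr\{g_2^*<0\mid g_1^*\}=\exp\big(-e^{a_2'+g_1^*+o(1)}\big).
$$

Up to shifts of size $o(1)$, these equal $\Pr\{a_1'-t+G_1<g\}$ and $\Pr\{g_1^*+a_2'+G_2<0\mid g_1^*\}$. Both $g_1^*$ and $a_1'-t+G_1$ leave $[-2\tau_n,2\tau_n]$ with probability $O(1/n)$.

If $\lambda=1$, success means $g_1^*\ge0$ and $g_2^*\ge0$. If $\lambda<1$, the first decoder meets $D_1$ on the event (9), so only $g_2^*\ge0$ matters. In both cases our upper and lower bounds on the success probability are nondecreasing in $g_1^*$, so they can be integrated against the bounds on its distribution function. The conditional JEP $e_n(t)$ therefore satisfies

$$
\Pr\{\Gamma<t-\eta_n\}-C/n\le e_n(t)\le\Pr\{\Gamma<t+\eta_n\}+C/n
$$

for $|t|\le\tau_n$, where $\eta_n\to0$.

For $\tau_n<|t|\le n^{4/5}$, both $g_k^*$ have the sign of $-t$ on the event (9). Hence $e_n(t)$ and $\Pr\{\Gamma<t\}$ are both within $C/n$ of $1\{t>0\}$. Applying Lemma 6 to $|e_n(t)-\Pr\{\Gamma<t\}|$ completes the proof. ∎

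### C. Proof of Corollary 3

We use Esseen's expansion [18, Section XVI.4, Theorem 1]. For i.i.d. non-lattice variables with a finite third absolute moment and skewness $\varsigma$, the standardized sum exceeds $y$ with probability

$$
Q(y)+\frac{\varsigma(y^2-1)\varphi(y)}{6\sqrt n}+o(n^{-1/2}),
$$

uniformly in $y$. For $X^2$ we have $\varsigma=\mu_3/(8\sigma^6V^{3/2})$. Uniformly for $|t|\le\tau_n$, the event $H_n>t$ corresponds to

$$
y=\frac{n(e^{2(z_n+t)/n}-1)}{2\sqrt{nV}}=q+\frac{\varsigma(q^2-1)}{6\sqrt n}+\frac{t+o(1)}{\sqrt{nV}}.
$$

The skewness terms cancel, leaving

$$
\Pr\{H_n>t\}=\varepsilon-\frac{\varphi(q)\,t}{\sqrt{nV}}+o(n^{-1/2}).
$$

Average this over $t=\Gamma$ or $t=\Gamma^*$, whose tails beyond $\tau_n$ are negligible. Their means are the entries of the table, because

$$
\mathsf E\min\{0,a+G\}=-\int_0^\infty\Pr\{G<-a-h\}\,dh=-E_1(e^a).\qquad∎
$$

### D. Proof of Theorem 4

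Let $J_n=\frac n2\log(\|X^n\|^2/(n\sigma^2))$. By the central limit theorem, $J_n/\sqrt n$ converges in law to $\mathcal N(0,V)$. We may therefore restrict to $|J_n|\le n^{3/5}$.

Every codeword of a rotation-invariant code has a rotation-invariant law. By (5), (6) and the union bound, decoder $k$ succeeds with conditional probability at most $\exp(\sqrt nL_k-J_n+o(\sqrt n))$. This proves the lower bound.

For achievability, apply part 3 of Lemma 5 to each layer with $b=n^{3/5}$. With probability tending to one, the reproductions $\hat X_k^n$ satisfy

$$
\frac n2\log\frac{d(X^n,\hat X_k^n)}{D_k}=J_n-\sqrt nL_k+o(\sqrt n),\qquad k=1,2.
$$

The limits of $\mathrm P_1$ and $\mathrm P_2$ follow. ∎

## V. Achievability Proof of Theorem 2

In this section $e_n(t)$ is the conditional JEP of the joint encoder. Let $\pi(t)$ be the probability that a given first-layer codeword and at least one of its refinements meet their distortion levels. These events are independent across first-layer indices, so $e_n(t)=(1-\pi(t))^{M_1}$.

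### A. When $\lambda=1$

Take any of the five codebooks of Section IV-B, and let $|t|\le\tau_n$. Given $Y$ with $g_1\le2\tau_n$, the event defining $\pi(t)$ has probability $(1+o(1))f(g_1)$ by (10), where

$$
f(g)=1\{g\ge0\}\big(1-\exp(-e^{a_2'+g})\big).
$$

Since $f$ is nondecreasing, we may integrate it against the tail estimate in (10). This gives

$$
M_1\pi(t)=e^{a_1'-t+o(1)}F(e^{a_2'}).
$$

The range $g_1>2\tau_n$ contributes a relative error $O(e^{-2\tau_n}/F(e^{a_2'}))$, which vanishes because $F(e^{a_2'})\ge n^{-O(1)}$. Thus

$$
e_n(t)=\Pr\{a_1'+\log F(e^{a_2'})+G<t+o(1)\},\qquad|t|\le\tau_n.
$$

For $\tau_n<|t|\le n^{4/5}$, use (9). If $t$ is negative, the successive choice already succeeds. If $t$ is positive, even the nearest first-layer codeword fails. So $e_n(t)$ is within $2/n$ of $1\{t>0\}$.

Lemma 6 now gives the formula of Theorem 2 with $a_k'$ in place of $a_k$. For the orthogonal codebook, $a_k'=a_k$.

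### B. When $\lambda<1$

Fix $D'\in(D_\lambda,D_1)$. Use the orthogonal codebook with $P_Y=w_n-D'$ and $P_Z=D'-D_2$. Each $Z$ is then uniform on the sphere of radius $\sqrt{n(w_n-D_2)}$. For $|t|\le n^{4/5}$, put $\Psi(t)=\Pr\{d(x,Z)\le D_2\}$.

Condition on $d(x,Z)\le D_2$. By (6) and part 1 of Lemma 5, $d(x,Z)\to D_2$ in probability. Hence $\langle x,Z\rangle/n\to\sigma^2-D_2$.

Given $Z$, its first-layer codeword is

$$
Y=\frac{w_n-D'}{w_n-D_2}\,Z+Y',
$$

where $Y'$ is uniform on a sphere of radius $O(\sqrt n)$ in $Z^\perp$. Thus $\langle x,Y'\rangle/n\to0$, and $d(x,Y)\to D'<D_1$ in probability.

For such $Y$, (8) gives $\zeta=o(\sqrt n)$. By (6), the probability that another refinement of $Y$ also meets $D_2$ is at most

$$
M_2\,p_{n-1}\big(\sqrt{D_2/D'}+o(1)\big)=\exp\Big(\frac n2\log\frac{D_\lambda}{D'}+o(n)\Big)\to0.
$$

Sum over the $M_2$ disjoint events in which $Y$ meets $D_1$ and exactly one specified refinement meets $D_2$. This gives $\pi(t)\ge(1-o(1))M_2\Psi(t)$, and so

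$$
e_n(t)\le\exp\big(-(1-o(1))M_1M_2\Psi(t)\big).
$$

By Lemma 5 and (7), $M_1M_2\Psi(t)$ equals $e^{a_0-t+o(1)}$ for $|t|\le\tau_n$, and exceeds $n$ for $-n^{4/5}\le t<-\tau_n$. Apply Lemma 6 to the positive part of $e_n(t)-\Pr\{\Gamma^*<t\}$. ∎

## VI. Converse Proof of Theorem 2

Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^n$. The converse rests on the following bound for arbitrary deterministic caps.

**Proposition 7.** *Let $s_1,s_2$ converge to limits $\bar s_1,\bar s_2$ with $0<\bar s_2<\bar s_1<1$. For $i\le M_1$ and $j\le M_2$, let $K_i$ and $K_{ij}$ be caps of sines $s_1$ and $s_2$. Put*

$$
\theta_1=M_1p_n(s_1),\qquad\theta_2=M_2p_{n-1}(s_2/s_1),\qquad\Lambda=\theta_1F(\theta_2),\qquad\Omega_i=K_i\cap\bigcup_jK_{ij}.
$$

*If $\log\theta_1$ and $\log\theta_2$ are $O(\log n)$, then for large $n$*

$$
\mu\Big(\bigcup_i\Omega_i\Big)\le\min\{3\Lambda,\ 1-e^{-\Lambda}+o(1)\}.
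$$

To prove it, we write a uniform point as a small perturbation of another uniform point. Near the latter, the caps behave like half-spaces in Gaussian space. We show that their normals have almost nonnegative inner products. Pitt's theorem then shows that they cover asymptotically no more than independent sets would.

### A. Preliminaries

Call a sequence of finite families of caps *moderate* if their sines stay in a compact subset of $(0,1)$ and the sum of their measures is at most $n^{O(1)}$.

For a cap $K$ with unit axis $u$ and sine $s$, define

$$
\beta=\frac{\sqrt{1-s^2}}s,\qquad h(w)=n\log\frac{s}{\operatorname{dist}(w,\mathbb R_+u)},\qquad v(w)=\frac{u-\langle u,w\rangle w}{\|u-\langle u,w\rangle w\|}.
$$

We call $h(w)$ the *depth* of $w$, so that $K=\{h\ge0\}$. The vector $v(w)$ is the unit tangent at $w$ pointing toward the axis.

By (5), for $|y|\le\tau_n^2$, both the density of $h$ at $y$ and $\mu\{h\ge y\}$ equal $(1+o(1))\mu(K)e^{-y}$. In a moderate family, the expected number of caps in which a uniform point has depth above $(\log n)^{3/2}$ is therefore $o(1)$. We discard such events without further comment.

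Let $U$ be uniform on the sphere, and let $\Theta$ be a uniform unit vector in $U^\perp$. For $1\le A\le\log n$, put

$$
W=\sqrt{1-A^2/n}\;U+\frac A{\sqrt n}\,\Theta.
$$

The pair $(U,W)$ is uniform among pairs of unit vectors with a prescribed inner product. Hence it is exchangeable, and $W$ is uniform.

Put $\xi=\sqrt n\langle\Theta,v(U)\rangle$. Then

$$
\langle W,u\rangle=\sqrt{1-A^2/n}\,\langle U,u\rangle+\frac An\sqrt{1-\langle U,u\rangle^2}\;\xi.
$$

Given $U$, the event $W\in K$ thus has the form $\xi\ge y$. A Taylor expansion gives

$$
h(W)=h(U)-\tfrac12\beta^2A^2+\beta A\xi+o(1),\tag{11}
$$

provided that $|\xi|\le\tau_n$ and one of the two depths is at most $\tau_n^2$ in absolute value. By exchangeability, (11) also holds with $U$ and $W$ interchanged, with a variable $\xi$ that has the same law given $W$.

The standard cap bound [19, Lemma 2.2] and the coordinate density give, respectively,

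$$
\begin{aligned}
\Pr\{\xi\ge y\mid U\}&\le e^{-(1-1/n)y^2/2}&&(y\ge0),\\
\Pr\{\xi\ge y\mid U\}&\ge(c/y)\,e^{-y^2/2}&&(1\le y\le\tau_n).
\end{aligned}\tag{12}
$$

In particular, the event $|\xi|>\tau_n$ can be discarded from any sum of total weight $n^{O(1)}$.

We will take limits in the order $n\to\infty$, $L\to\infty$, $A\to\infty$, where $L$ is a truncation level. Write $o_*(1)$ for a quantity that vanishes in this iterated limit. Let $W'$ be a conditionally independent copy of $W$ given $U$. Using (11) once and twice, respectively, we obtain uniformly over the caps

$$
\Pr\{|h(U)-h(W)|>L/2\mid W\}=o_*(1)\quad\text{if }0\le h(W)\le\tau_n,\tag{13}
$$

$$
\Pr\{W'\in K\mid W\}=o_*(1)\quad\text{if }0\le h(W)\le A.\tag{14}
$$

For (14), note that the two steps from $W$ to $W'$ have total drift $-\beta^2A^2$ and fluctuations of order $A$.

### B. Local Positive Correlation

**Lemma 8.** *Fix $L,\delta>0$ and a moderate family. With probability tending to one, any two caps $K_a,K_b$ in which a uniform point has depth at least $-L$ satisfy $\langle v_a,v_b\rangle\ge-\delta$ at that point.*

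*Proof.* The enlarged caps $\{h\ge-L\}$ form a moderate family. It therefore suffices to treat caps containing the point. Take that point to be $W$, and take $A=\log n$.

Use (11) from $W$ to $U$. By (12), the expected number of caps that contain $W$ and have $|\xi|>\beta A/4$ is at most $n^{O(1)}e^{-cA^2}=o(1)$. With probability tending to one, every cap containing $W$ therefore satisfies

$$
-\beta^2A^2\le h(U)\le0.\tag{15}
$$

For these caps $\|v(W)-v(U)\|=o(1)$, since $\|W-U\|=o(1)$ and the sines are bounded below.

Condition on $U$, and put $\pi_a=\Pr\{W\in K_a\mid U\}$. If $K_a$ satisfies (15), then $W\in K_a$ is equivalent to $\xi_a\ge y_a$, where $cA\le y_a\le CA$ by (11).

Suppose that two such caps have $\langle v_a(U),v_b(U)\rangle\le-\delta/2$. Put $\Sigma=y_a^2+y_b^2$. If both contain $W$, then $y_a\xi_a+y_b\xi_b\ge\Sigma$. On the other hand,

$$
\|y_av_a(U)+y_bv_b(U)\|^2\le\Sigma-\delta y_ay_b.
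$$

By (12) and the inequality $\Sigma^2/(\Sigma-z)\ge\Sigma+z$ for $0\le z<\Sigma$,

$$
\Pr\{W\in K_a\cap K_b\mid U\}\le2e^{-\Sigma/2-\delta y_ay_b/2}\le CA^2e^{-c\delta A^2}\pi_a\pi_b.
$$

By Markov's inequality, there is a constant $B$ such that $\sum_a\pi_a\le n^B$ with probability tending to one. On that event, the sum of the last bound over all such pairs is at most $Cn^{2B}A^2e^{-c\delta A^2}$. This tends to zero. ∎

**Lemma 9.** *Fix $A,L$ and a moderate family. As a measurable function of $U$, select finitely many sets $B_g$, each formed by unions and intersections of caps with $h(U)\ge-L$. Suppose that the total number $N(U)$ of occurrences of caps in these sets has bounded expectation. Put $\pi_g=\Pr\{W\in B_g\mid U\}$. Then*

$$
\Pr\Big\{W\in\bigcup_gB_g\Big\}\le1-\exp\Big(-\mathsf E\sum_g\pi_g\Big)+\mathsf E\sum_g\pi_g^2+o(1).
$$

*Proof.* Fix $N_0$ and $\delta$. Condition on a value of $U$ for which $N(U)\le N_0$ and the conclusion of Lemma 8 holds.

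The projection of $\sqrt n\,\Theta$ on a subspace of $U^\perp$ of dimension at most $N_0$ is within $o(1)$ of a standard Gaussian in total variation. This follows from pointwise convergence of its density and Scheffé's lemma. We may therefore replace the variables $\xi_a$ by centered Gaussians with covariances $\langle v_a(U),v_b(U)\rangle\ge-\delta$.

Add one common independent $\mathcal N(0,\delta)$ variable to all of them. The covariances become nonnegative. Each indicator $1\{\xi_a\ge y_a\}$ changes with probability at most $\sqrt\delta$.

Pitt's theorem [15] states that a Gaussian vector with nonnegative covariances is associated: bounded coordinatewise nondecreasing functions of it have nonnegative covariance. The same then holds for nonincreasing functions. Each event $W\notin B_g$ is nonincreasing in the $\xi_a$, and so is any intersection of these events. By induction,

$$
\Pr\Big\{W\notin\bigcup_gB_g\,\Big|\,U\Big\}\ge\prod_g(1-\pi_g)-N_0(N_0+1)\sqrt\delta-o(1).
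$$

Since $0\le e^{-p}-(1-p)\le p^2$ on $[0,1]$, the product is at least $\exp(-\sum_g\pi_g)-\sum_g\pi_g^2$. Average over $U$ and apply Jensen's inequality. The excluded values of $U$ have probability at most $C/N_0+o(1)$. Finally let $n\to\infty$, then $\delta\to0$, then $N_0\to\infty$. ∎

**Lemma 10.** *If a moderate family $(K_i)$ has bounded total measure $\theta=\sum_i\mu(K_i)$, then $\mu(\bigcup_iK_i)\le1-e^{-\theta}+o(1)$.*

*Proof.* Select $B_i=K_i$ whenever $h_i(U)\ge-L$. The expected number selected is $(1+o(1))\theta e^L$, and $\mathsf E\sum_i\pi_i\le\theta$. By (13), the expected number of unselected caps containing $W$ is $o_*(1)$. Splitting at depth $A$ and using (14),

$$
\mathsf E\sum_i\pi_i^2\le\sum_i\Pr\{W\in K_i,\,W'\in K_i\}\le\theta e^{-A}+o_*(1)=o_*(1).\tag{16}
$$

Apply Lemma 9 and take the iterated limit. ∎

### C. Proof of Proposition 7

By (5), $\sum_{i,j}\mu(K_{ij})=O(\sqrt n\,\theta_1\theta_2)$. Hence the caps of both layers together form a moderate family.

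The slice $\{h_i=y\}$ is a sphere of radius $s_1e^{-y/n}$ in a hyperplane, and $W$ is conditionally uniform on it. The set $\{h_{ij}\ge z\}$ lies in a ball of radius $s_2e^{-z/n}$. It therefore meets the slice inside a cap of sine $(s_2/s_1)e^{(y-z)/n}$. For $|y|,|z|\le\tau_n^2$, it follows that

$$
\sum_i\Pr\{h_i(W)\in dy\}=(1+o(1))\theta_1e^{-y}\,dy,\tag{17}
$$

$$
\sum_{i,j}\Pr\{h_i(W)\in dy,\ h_{ij}(W)\ge z\}\le(1+o(1))\theta_1\theta_2e^{-z}\,dy.\tag{18}
$$

Use the union bound on each slice, together with $\min\{1,p\}\le2(1-e^{-p})$. For large $n$,

$$
\sum_i\mu(\Omega_i)\le(1+o(1))\theta_1\int_0^{\tau_n}e^{-y}\min\{1,\theta_2e^y\}\,dy+2\theta_1e^{-\tau_n}\le3\Lambda.
$$

This is the first bound.

For the second bound, pass to a subsequence along which $\Lambda$ and $\theta_2$ converge in $[0,\infty]$. The cases $\Lambda\to0$ and $\Lambda\to\infty$ are now immediate. Assume that $\Lambda$ has a positive finite limit.

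*Case (i): $\theta_2\to\infty$.* Here $\Lambda=\theta_1+o(1)$. Apply Lemma 10 to the caps $K_i$.

*Case (ii): $\theta_2$ has a positive finite limit.* Then $\theta_1$ is bounded. Apply Lemma 10 in dimension $n-1$ to the slice $\{h_i=y\}$. The caps $K_{ij}$ cover at most a fraction $1-e^{-\theta_2e^y}+o(1)$ of it, uniformly in $i$ and in bounded $y\ge0$. By (17) and dominated convergence,

$$
\sum_i\mu(\Omega_i)\le\Lambda+o(1).
$$

For each $i$ with $|h_i(U)|\le L$, select

$$
B_i=K_i\cap\bigcup_{j:\,h_{ij}(U)\ge-L}K_{ij}.
$$

The expectation of $N(U)$ is bounded, by (17) and (18) applied to $U$. Since $B_i\subseteq\Omega_i\subseteq K_i$, we have $\mathsf E\sum_i\pi_i\le\Lambda+o(1)$. As in (16), $\mathsf E\sum_i\pi_i^2=o_*(1)$.

It remains to bound what the selection omits. Suppose that $W\in\Omega_i$, and let $j$ be the least index with $W\in K_{ij}$. If $i$ is not selected or $W\notin B_i$, then one of the following holds:

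- $h_i(W)>L/2$;
- one of $h_i,h_{ij}$ differs at $U$ and $W$ by more than $L/2$.

By (13) and (17), these events have total probability $o_*(1)$ when summed over $i$. Lemma 9 gives the required bound.

*Case (iii): $\theta_2\to0$.* Put $R=\log(1/\theta_2)$, so that $R\to\infty$ and $R=O(\log n)$. Then $\theta_1\theta_2R=\Lambda+o(1)$, and hence $\theta_1\theta_2\to0$.

The probability that some $h_i(W)$ exceeds $R$ is at most $(1+o(1))\theta_1\theta_2=o(1)$. It therefore suffices to bound the union of the events

$$
\mathcal E_{ij}=\{W\in K_{ij},\ 0\le h_i(W)\le R\}.
$$

By (18), for each fixed $z\ge0$,

$$
\sum_{i,j}\Pr\{\mathcal E_{ij},\ h_{ij}(W)\ge z\}\le(\Lambda+o(1))e^{-z}.\tag{19}
$$

We next move the condition on $h_i$ from $W$ to $U$. Fix $A$. By (11) and (12), given $W$, the chance that $h_i$ crosses a specified endpoint of $[0,R]$ from distance $z$ is at most $Ce^{-cz^2}$. A crossing from $|h_i(W)|>\tau_n^2$ requires $|\xi|>\tau_n$ and is negligible. Integrating against (18) gives

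$$
\sum_{i,j}\Pr\{W\in K_{ij},\ \text{exactly one of }h_i(W),h_i(U)\text{ is in }[0,R]\}\le C\theta_1\theta_2+o(1)=o(1),\tag{20}
$$

where the constants may depend on $A$.

Select $B_{ij}=K_{ij}$ whenever $0\le h_i(U)\le R$ and $h_{ij}(U)\ge-L$. The following estimates hold.

- By (18), $\mathsf E N(U)\le(\Lambda+o(1))e^L$.
- By (19) and (20), $\mathsf E\sum_{i,j}\pi_{ij}\le\Lambda+o(1)$.
- By (13), (19) and (20), the expected number of unselected pairs for which $\mathcal E_{ij}$ occurs is $o_*(1)$.
- By (20), then (19) with $z=A$ and (14),
$$
\mathsf E\sum_{i,j}\pi_{ij}^2\le\sum_{i,j}\Pr\{\mathcal E_{ij},\,W'\in K_{ij}\}+o(1)=o_*(1).
$$

Lemma 9 again gives the bound $1-e^{-\Lambda}+o(1)$. ∎

### D. Completion of the Converse

Take any sequence of rotation-invariant codes. We may assume that they use the joint encoder. Given $X^n=x$, the success probability is the expected fraction of the sphere of radius $\|x\|$ on which both levels can be met. Write it as $1-e_n(t)$, where $t$ is the value of $H_n$.

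On this sphere, the distortion balls of layer $k$ lie in caps of sine $s_k=\sqrt{nD_k}/\|x\|$. Let $S_n=\mathsf E\Gamma^*$.

Suppose first that $\lambda=1$. By (5) and (7), $\theta_1=e^{a_1-t+o(1)}$ and $\theta_2=e^{a_2+o(1)}$ for $|t|\le n^{4/5}$. The monotonicity of $F(\theta)$ and $F(\theta)/\theta$ then gives $\Lambda=e^{S_n-\gamma-t+o(1)}$.

For $t=O(\log n)$, Proposition 7 applies uniformly to all realizations of the codebook. It yields

$$
e_n(t)\ge\Pr\{\Gamma^*<t\}-o(1),\qquad1-e_n(t)\le Ce^{S_n-t}.\tag{21}
$$

For $C_0\log n\le t\le n^{4/5}$ with $C_0$ large, the union bound gives $1-e_n(t)\le\theta_1\le1/n$.

If $\lambda<1$, ignore the first layer. The second-layer caps have total measure $e^{a_0-t+o(1)}$. Lemma 10 gives the first inequality in (21) for bounded $t-S_n$. The union bound gives the second for all $|t|\le n^{4/5}$.

In both cases, let $f_n(t)$ be the positive part of $\Pr\{\Gamma^*<t\}-e_n(t)$. For $t<S_n$ it is bounded by the lower tail of $\Gamma^*$. For $t\ge S_n$ it is bounded by $1-e_n(t)$. It therefore satisfies the hypotheses of Lemma 6, and

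$$
\mathsf E\,e_n(H_n)\ge\Pr\{H_n>\Gamma^*\}-o(n^{-1/2}).
$$

Together with Section V, this proves Theorem 2. ∎

## VII. Conclusion

For memoryless sources with finite sixth moment and $V>0$, and for codebook sizes of the form (1), we determined up to $o(n^{-1/2})$ the JEP of the Gaussian schemes of [1] and of the best rotation-invariant code. For non-lattice $X^2$, this replaces the one-sided $O(\log n)$ remainder of [1] by matching bounds that are accurate to $o(1)$ nats. For a GMS, the converse covers every code.

We have not treated more than two layers, the optimal constant term under SEP, or the ensemble converses for moderate and large deviations.

## Appendix

### A. Proof of Lemma 5

Let $T$ be uniform on the sphere of radius $\rho$ in $\mathbb R^m$. Put $R=\|x\|$ and $\Delta=R^2-r^2-\rho^2$. When $\|x-T\|=r$, the cosine $k$ of the angle between $x$ and $T$ satisfies

$$
k=\frac{R^2+\rho^2-r^2}{2R\rho},\qquad1-k^2=\frac{r^2}{R^2}\Big(1-\frac{\Delta^2}{4r^2\rho^2}\Big).
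$$

Change variables in the coordinate density. The density of $n\log(R/\|x-T\|)$ at $y_0=n\log(R/r)$ is then

$$
\omega_m\Big(\frac rR\Big)^{m-2}\frac r{n\rho}\Big(1-\frac{\Delta^2}{4r^2\rho^2}\Big)^{(m-3)/2}.
$$

If $\rho^2=n(\alpha-\delta)+O(b)$, then by (5) this equals

$$
(1+o(1))\,p_m(r/R)\exp\Big(-\frac{(1+o(1))\Delta^2}{8n\delta(\alpha-\delta)}\Big).
$$

Replacing $y_0$ by $y_0+u$, for bounded $u$, changes $\Delta$ by $O(1)$ and multiplies $p_m$ by $e^{-u+o(1)}$.

For type sp, integration over $u\in[0,1]$ proves part 1. For part 2, integrate over $[0,L]$. By (6), the remaining probability is at most $(1+o(1))e^{-L}p_m(r/R)$. Now let $L\to\infty$.

For type iid, condition on $\rho=\|T\|$. The variable $(\rho^2-nP)/\sqrt n$ converges in law to $\Xi\sim\mathcal N(0,2(\alpha-\delta)^2)$. Restricting it to a bounded interval proves part 1. By (6), the conditional probability divided by $p_m(r/R)$ is at most one. Bounded convergence therefore gives

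$$
\frac{\Psi}{p_m(r/R)}\to\mathsf E\exp\Big(-\frac{(\nu-\Xi)^2}{8\delta(\alpha-\delta)}\Big)=\sqrt{\frac{2\delta}{\alpha+\delta}}\exp\Big(-\frac{\nu^2}{4(\alpha^2-\delta^2)}\Big).
$$

This proves part 2.

For part 3, define $r_\pm$ by

$$
n\log(R/r_\pm)=\log M\pm C(\log n+b^2/n).
$$

Since $\log n+b^2/n=o(b)$, both radii satisfy the hypothesis on $r$ for large $n$, with an implied constant independent of $C$. Take $C$ large. By (5) and (6), $M\Psi\le1/(2n)$ at $r_+$. By part 1, $M\Psi\ge n$ at $r_-$. Hence $r_+<\|x-T^*\|\le r_-$, except with probability at most $1/(2n)+e^{-n}$. ∎

### B. Proof of Lemma 6

Chebyshev's inequality gives $\Pr\{|H_n|>n^{4/5}\}=O(n^{-3/5})$. Within $[-n^{4/5},n^{4/5}]$, a unit interval for $H_n$ corresponds to an interval of bounded length for $\sum_iX_i^2$. By the Berry–Esseen theorem [18, Section XVI.5], it has probability at most $C/\sqrt n$.

Summing over unit intervals, for every fixed $L\ge1$,

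$$
\sqrt n\,\mathsf E f_n(H_n)\le CL\sup_{|u|\le L}f_n(S_n+u)+Ce^{-L/2}+o(1).
$$

Let $n\to\infty$ and then $L\to\infty$. ∎
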